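# Globally maximizing the sum of a generalized Rayleigh quotient and a quadratic form: linear time at high accuracy under a spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Problem (P) asks for the maximum of $x^TBx/x^TWx+x^TDx$ on the unit sphere. Wang and Xia approximate its optimal value within $\epsilon$ in time $\tilde O(N\epsilon^{-7/2})$, where $N$ counts the nonzero entries of the data. We give a randomized algorithm, in exact real arithmetic, that returns an approximate maximizer and whose dependence on $1/\epsilon$ is polylogarithmic under a spectral gap. Let the data be normalized by means of known bounds, and let $\kappa$ bound the condition number of $W$. Suppose that, at one global maximizer, all but a fixed number of the eigenvalues of the Lagrangian matrix lie at least $\gamma\in[\epsilon,1]$ below the largest. Then the running time is $\tilde O(N\sqrt\kappa/\gamma)$. For $\gamma=\epsilon$ no gap is needed. If one random number, uniform in $[0,\sigma]$ with $\sigma\le1$, is added to the diagonal of the normalized $W$, the same guarantees hold for the perturbed problem in expected time $\tilde O\big(N\sqrt{\kappa/(\gamma(\gamma+\sigma))}\big)$. For fixed $\sigma>0$ and large dimension, the corresponding number of matrix-vector products is optimal up to logarithmic factors.

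**Key words.** fractional programming, Rayleigh quotient, branch and bound, Krylov subspace, spectral gap, smoothed analysis

**AMS subject classifications.** 90C26, 90C32, 90C20, 65F15

## 1. Introduction

Let $B,W,D$ be real symmetric $n\times n$ matrices with $W$ positive definite. This paper concerns the complexity of

$$
\text{(P)}\qquad v:=\max\Big\{f(x)=\frac{x^TBx}{x^TWx}+x^TDx:\ x\in S\Big\},\qquad S:=\{x\in\mathbb R^n:\|x\|=1\}.
$$

Zhang [21, 22] introduced (P), with applications to sparse Fisher discriminant analysis and multiuser MIMO systems. It also arises in total least squares with several data sources [6].

Zhang proved that a global maximizer $x^*$ is a dominant eigenvector of the Lagrangian matrix

$$
E^*=D+\frac{1}{x^{*T}Wx^*}\,B-\frac{x^{*T}Bx^*}{(x^{*T}Wx^*)^2}\,W. \tag{1.1}
$$

A nonglobal maximizer can have the same property, so methods based on this condition [21, 22] have no global guarantee. The homotopy method of Friml and Václavek [6] is global under additional hypotheses. Nguyen, Sheu, and Xia [9] reduced (P) to a univariate problem whose evaluations are semidefinite programs. A branch-and-bound method [19] and an approximation scheme [20] followed.

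The closest work is that of Wang and Xia [18]. Their main result [18, Theorem 5.3 and Corollary 5.1] approximates $v$ in time $\tilde O(N\epsilon^{-7/2})$ when the other parameters are fixed. These parameters include a separation of the extreme eigenvalues of $W$, which they enforce by a perturbation. Their Remark 5.1 leaves open whether a solution can be recovered in linear time. They also show that (P) is solvable in time polynomial in $n$ and $\log(1/\epsilon)$, by a method that is far from linear in $N$.

For an eigenvalue problem one can have both features: given a spectral gap, the Lanczos method is linear in $N$ and in $\log(1/\epsilon)$. Analogous results hold for the trust-region subproblem (Carmon and Duchi [5]) and its generalization (Wang, Lu, and Kılınç-Karzan [17]). Those problems have exact convex reformulations, whereas the univariate reformulations of (P) remain nonconvex. We know of no such result for (P).

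In this paper we prove one. Normalize the data as in section 2, and let $\gamma_k$ be the distance between the largest and the $(k+1)$st largest eigenvalue of $E^*$. For fixed $k$ and $\epsilon\le\gamma\le1$, Theorem 5.2 finds, with high probability, a unit vector with $f(x)\ge v-\epsilon$ within the following bounds.

| Setting | Time, up to logarithmic factors |
|---|---|
| $\gamma_k\ge\gamma$ at some global maximizer | $N\sqrt\kappa/\gamma$ |
| no gap assumption | $N\sqrt\kappa/\epsilon$ |
| $W$ randomly shifted, $\gamma_k\ge\gamma$ for the shifted problem | $N\sqrt{\kappa/\gamma}$, expected |
| $W$ randomly shifted, no gap assumption | $N\sqrt{\kappa/\epsilon}$, expected |

In the last two rows the normalized $W$ is replaced by $W+\tau I$, where $\tau$ is uniform in an interval $[0,\sigma]$ of fixed length. It is the shifted problem that is solved. Section 6 shows that the corresponding numbers of matrix-vector products are optimal up to logarithmic factors. We claim no matching lower bound for the first two rows.

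The first and third rows are the main results. In them $\epsilon$ appears only inside logarithms. The gap is required at one global maximizer only. The maximizer need not be unique or nondegenerate, and other local maxima may be arbitrarily close to $v$ in value.

The algorithm works with the family $D+\eta B-\zeta W$, which contains $E^*$. A search at the coarse accuracy $\gamma$ cannot identify $E^*$, or even the right local maximum. We show that it can still produce a short list of matrices, one of which is a good preconditioner for the eigenproblem of $E^*$. A small subspace built from that preconditioner contains an excellent approximation of $x^*$. The difficulty is to keep the list short, because the gap may close within distance $O(\gamma)$ of the optimal parameters. A grid of that spacing has order $\gamma^{-2}$ points. Our list has $\tilde O(\gamma^{-1/2})$ entries, and polylogarithmically many on average after a random shift when $\sigma$ and $\kappa$ are fixed.

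Several tools come from elsewhere.

- Our reformulation is a dual form of the quadratic transform of Shen and Yu [12].
- Lemma 4.1 is a matrix version of the basic property of Macbeath regions; see [1].
- Cells are counted by total curvature, as in the analysis of the sandwich algorithm [11].
- Our subspace is a preconditioned block form of the compound Krylov subspaces of Autio and Hannukainen [2]. Related subspaces for parametric eigenproblems with a gap are studied in [14, 16].
- The random shift is a smoothed analysis in the sense of [15]; see [7] for low-rank nonconvex problems. We bound near ties in the manner of [3].

Section 2 normalizes the problem and recalls two subroutines. Section 3 develops the univariate reformulation, and section 4 the passage from a preconditioner to an accurate solution. Section 5 contains the algorithm and its analysis, and section 6 the lower bound. The results are theoretical: the constants are large, and we report no experiments.

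We count exact operations on real numbers and allow Gaussian random samples. A *product* is a multiplication of a vector by $B$, $W$, or $D$. It costs $O(N)$, and $N\ge n$. The symbol $O$ hides absolute constants, and $\tilde O$ also hides a fixed power of $\log(2n\kappa/(\epsilon\delta))$, where $\delta$ is the failure probability. An *$\epsilon$-solution* is an $x\in S$ with $f(x)\ge v-\epsilon$. We write $A\bullet X=\operatorname{tr}(AX)$, and $A\approx_K A'$ if $K^{-1}A\preceq A'\preceq KA$. Second differences are denoted by

$$\Delta F(p;u):=F(p+u)+F(p-u)-2F(p).$$

## 2. Normalization and polynomial solvability

**Assumption 2.1.** A number $\kappa$ is known such that
$$I\preceq W\preceq\kappa I,\qquad W\preceq B\preceq3W,\qquad 0\preceq D\preceq I.$$

Every instance $(B_0,W_0,D_0)$ can be put in this form. Given positive bounds with $\underline\lambda I\preceq W_0\preceq\overline\lambda I$, $-\rho W_0\preceq B_0\preceq\rho W_0$, and $\|D_0\|\le\rho$, set

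$$
W=\frac{W_0}{\underline\lambda},\qquad B=\frac{B_0+5\rho W_0}{2\rho\underline\lambda},\qquad D=\frac{D_0+\rho I}{2\rho},\qquad \kappa=1+\frac{\overline\lambda}{\underline\lambda}. \tag{2.1}
$$

The maximizers do not change. Objective errors and eigenvalue gaps of (1.1) are divided by $2\rho$. Since $2W\preceq B\preceq3W$, the triple $(B,W+\tau I,D)$ satisfies Assumption 2.1 for every $\tau\in[0,1]$. In the original data, this shift adds $\tau\underline\lambda I$ to $W_0$ and $-5\rho\tau\underline\lambda I$ to $B_0$. Assumption 2.1 is in force from now on.

For a global maximizer $x^*$ and $1\le k<n$, let $\gamma_k(x^*)=\lambda_1(E^*)-\lambda_{k+1}(E^*)$, with eigenvalues in decreasing order. Let $\gamma_k$ be the largest such value over all global maximizers.

A positive gap is generic. Symmetric matrices with a triple eigenvalue form a semialgebraic set of codimension five, and its sum with $\operatorname{span}\{B,W\}$ is a null set. Hence, for $n\ge3$ and any $B,W$, we have $\gamma_2>0$ for almost every $D$.

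**Lemma 2.1** (see [8] and [18, Theorem 5.4]). *Let $A\succeq0$ and $\xi,\delta'\in(0,1/2)$. With $O(\xi^{-1/2}\log(n/\delta'))$ multiplications by $A$, the randomized Lanczos method finds $y\in S$ such that $y^TAy\ge(1-\xi)\lambda_{\max}(A)$ with probability at least $1-\delta'$. By shifting, if $A$ is symmetric and $\|A\|\le L$, additive error $\xi\le L$ costs $O(\sqrt{L/\xi}\log(n/\delta'))$ multiplications.*

For a subspace $V$, let $v_V$ be the maximum of $f$ on $V\cap S$. The next lemma is the argument of [18, section 2], applied to $V$.

**Lemma 2.2.** *Given $r$ vectors spanning $V\neq\{0\}$, one can find $x\in V\cap S$ with $f(x)\ge v_V-\epsilon/2$, using $O(r)$ products and $O(nr^2)+\operatorname{poly}(r,\log(2\kappa/\epsilon))$ further operations.*

*Proof.* We use Bienstock's theorem [4]. Consider a feasible rational quadratic maximization problem with a fixed number of quadratic inequality constraints, one of them strictly convex. The theorem finds a point that violates each constraint by at most $\xi$ and has value at least the optimum minus $\xi$. The time is polynomial in the input length and $\log(1/\xi)$.

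Compress the three matrices to an orthonormal basis of $V$. This preserves Assumption 2.1. Round them to rational symmetric matrices $B',W',D'$ with spectral errors at most $\xi$, and apply the theorem to

$$
\max\big\{s+y^TD'y:\ st=y^TB'y,\ t=y^TW'y,\ \|y\|^2=1,\ \|y\|^2+s^2+t^2\le30\lceil\kappa\rceil^2\big\}.
$$

For small $\xi$ the last constraint is redundant, and the optimum is at least $v_V-O(\xi)$. At the returned point $\|y\|^2=1+O(\xi)$. Also, $s$ is within $O(\xi)$ of the exact quotient, because the denominator is at least $1-O(\xi)$ and the quotient is at most $3$. The normalized vector therefore has value at least $v_V-O(\xi)$. Take $\xi$ to be a small multiple of $\epsilon$. ∎

## 3. A univariate reformulation

For $p=(\eta,\zeta)$ define
$$E(p)=D+\eta B-\zeta W,\qquad \Lambda(p)=\lambda_{\max}(E(p)).$$
Let $J(\zeta)=[\zeta/4,2\zeta]$, and let $\mathcal C$ be the convex cone $\{(\eta,\zeta):\zeta>0,\ \eta\in J(\zeta)\}$. On $\mathcal C$ put

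$$
H(p)=E(p)+\frac\zeta\eta I,\qquad \Phi(p)=\lambda_{\max}(H(p))=\Lambda(p)+\frac\zeta\eta .
$$

For $g\in\mathbb R$ define

$$
\psi_g(\zeta)=\min_{\eta\in J(\zeta)}\{\Phi(\eta,\zeta)-g\eta\},\qquad \psi=\psi_0 .
$$

The function $\psi$ reformulates (P). The tilted functions $\psi_g$ will be used to find a preconditioner.

Fix a global maximizer $x^*$ and write

$$
w^*=x^{*T}Wx^*,\qquad \mu^*=\frac{x^{*T}Bx^*}{w^*}\in[1,3],\qquad p^*=(\eta^*,\zeta^*)=\Big(\frac1{w^*},\frac{\mu^*}{w^*}\Big).
$$

Then $p^*\in\mathcal C$, $\zeta^*\in[1/\kappa,3]$, and $E(p^*)=E^*$.

**Lemma 3.1.** *In every dimension the following hold.*

(a) *For all $\zeta>0$, we have $v-3(\zeta/\zeta^*-1)^2\le\psi(\zeta)\le v$.*

(b) *$\Phi(p^*)=v$ and $E(p^*)x^*=\Lambda(p^*)x^*$.*

(c) *If $|\zeta/\zeta^*-1|\le1/6$, then $\Phi(\cdot,\zeta)\ge v+1/8$ at both endpoints of $J(\zeta)$.*

Part (b) recovers Zhang's condition [21, Theorem 3.5].

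*Proof.* By the minimax theorem,
$$\psi(\zeta)=\max_{X\succeq0,\ \operatorname{tr}X=1}\ \min_{\eta\in J(\zeta)}H(\eta,\zeta)\bullet X.$$
Given $X$, put $w=W\bullet X$ and choose $\eta=\zeta w/(B\bullet X)\in J(\zeta)$. Then $H(\eta,\zeta)\bullet X=(D+B/w)\bullet X$. This linear function attains its maximum over $\{X'\succeq0:\operatorname{tr}X'=1,\ W\bullet X'=w\}$ at an extreme point. With only two linear equations, an extreme point has rank one [10]. The maximum is therefore a value of $f$, and $\psi(\zeta)\le v$.

Next put $\mu=\zeta/\eta$ and $y=\zeta/\zeta^*$. Direct substitution gives

$$
x^{*T}H(\eta,\zeta)x^*=v+\frac{(\mu-\mu^*)(\mu-y\mu^*)}{\mu}. \tag{3.1}
$$

The minimum of the right side over $\mu>0$ is $v-\mu^*(\sqrt y-1)^2\ge v-3(y-1)^2$. This proves (a).

For $y=1$, (3.1) exceeds $v$ unless $\eta=\eta^*$. Since $\psi(\zeta^*)\le v$, we get $\Phi(p^*)\le v=x^{*T}H(p^*)x^*$, which proves (b).

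Finally, let $|y-1|\le1/6$. The fraction in (3.1) is at least $1/3$ at $\mu=1/2$ and at least $1/8$ at $\mu=4$. This proves (c). ∎

Let $\mathcal A$ be the set of integer powers of two in $(1/(2\kappa),2]$. The intervals $[a,2a]$, $a\in\mathcal A$, cover $[1/\kappa,3]$. For $h\in\{1/4,1/8,\dots\}$, divide $[a,2a]$ into closed intervals of length $ah$, called *cells of type $(a,h)$*. A cell $T$ has length $|T|$ and midpoint $z_T$. The points $z_T\pm2|T|$ lie in $[a/2,3a]$.

For $\zeta\in[a/2,3a]$, $\eta\in J(\zeta)$, and $y\in S$, we have

$$
\|E(\eta,\zeta)\|\le23a\kappa,\qquad |J(\zeta)|<11,\qquad
\big|\partial_\eta\,y^TH(\eta,\zeta)y\big|=\Big|y^TBy-\frac\zeta{\eta^2}\Big|\le64\kappa. \tag{3.2}
$$

In particular, $\Phi(\cdot,\zeta)$ is convex and $64\kappa$-Lipschitz on $J(\zeta)$.

**Lemma 3.2.** *The functions $\zeta/\eta-2\log\zeta$ and $\Phi-2\log\zeta$ are convex on $\mathcal C$. For every $g$, the function $\chi_g(\zeta):=\psi_g(\zeta)-2\log\zeta$ is convex, and*

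$$
\sum_{T\text{ of type }(a,h)}\Delta\chi_g(z_T;2|T|)=O(h) \tag{3.3}
$$

*uniformly in $g$ and $a$.*

*Proof.* The Hessian of $\zeta/\eta-2\log\zeta$ has positive diagonal and determinant $(4\eta-\zeta)/(\zeta\eta^4)\ge0$. Adding the convex function $\Lambda$ gives the second claim. Partial minimization gives the convexity of $\chi_g$.

Let $c_g=\min_{s\in[1/4,2]}\{\lambda_{\max}(sB-W)-gs\}$. Since $0\preceq D\preceq I$ and $0<\zeta/\eta\le4$, we have $0\le\psi_g(\zeta)-c_g\zeta\le5$. Thus the convex function $\chi_g(\zeta)-c_g\zeta$ has oscillation $O(1)$ on $[a/4,4a]$, and its slopes on $[a/2,3a]$ are $O(1/a)$. Hence the nonnegative measure $\chi_g''$ has mass $O(1/a)$ on $[a/2,3a]$. Now

$$
\Delta\chi_g(z;r)=\int\max\{r-|t-z|,0\}\,\chi_g''(dt). \tag{3.4}
$$

The integrands arising in (3.3) are supported in $[a/2,3a]$, and their sum is $O(ah)$ at every point. ∎

We will also use the elementary estimate

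$$
0\le\Delta(-2\log)(z;r)=-2\log(1-r^2/z^2)\le3r^2/z^2\qquad(0\le r\le z/2). \tag{3.5}
$$

Given $\gamma\in(0,1]$, fix the working accuracy and the set of tilts

$$
\theta=\gamma/400,\qquad G=\{0\}\cup\{\pm2^j:\ j\in\mathbb Z,\ \theta/64\le2^j\le64\kappa\}.
$$

Thus $|G|=O(\log(\kappa/\theta))$. As in [18], function values are computed by bisection with approximate eigenvectors.

**Bisection algorithm** (input $\zeta\in[a/2,3a]$ and $g\in G$).

1. Start with the interval $J(\zeta)$.
2. At the midpoint $\eta_i$ of the current interval, use Lemma 2.1 to find $y_i\in S$ with $y_i^TE(\eta_i,\zeta)y_i\ge\Lambda(\eta_i,\zeta)-\theta/2$. Put $\ell_i(\eta)=y_i^TH(\eta,\zeta)y_i-g\eta$.
3. If the interval is longer than $\theta/(128\kappa)$, keep its left half when $\ell_i'(\eta_i)\ge0$ and its right half otherwise, and return to step 2.
4. Output $\tilde\psi_g(\zeta)=\min_i\ell_i(\eta_i)-\theta/2$, a point $\hat\eta_g$ among the $\eta_i$ that attains this minimum, and $V=\operatorname{span}\{y_i\}$.

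**Lemma 3.3.** *The bisection algorithm makes $O(\log(\kappa/\theta))$ Lanczos calls, each with $O(\sqrt{a\kappa/\theta}\log(n/\delta'))$ products. If they succeed, then*

$$
\tilde\psi_g(\zeta)\le\psi_g(\zeta)\le\Phi(\hat\eta_g,\zeta)-g\hat\eta_g\le\tilde\psi_g(\zeta)+\theta, \tag{3.6}
$$

*and for $g=0$ also $v_V\ge\tilde\psi_0(\zeta)$.*

*Proof.* The cost follows from (3.2). Each $\ell_i$ is convex and $128\kappa$-Lipschitz. If $\eta$ is discarded at step $i$, then $\ell_i(\eta)\ge\ell_i(\eta_i)$. If $\eta$ is never discarded, then $\ell_i(\eta)\ge\ell_i(\eta_i)-\theta/2$ for the last $i$. So $\max_i\ell_i\ge\tilde\psi_g(\zeta)$ throughout $J(\zeta)$.

This gives the first inequality in (3.6). For $g=0$ it also gives $v_V\ge\tilde\psi_0(\zeta)$, by Lemma 3.1(a) applied to the problem compressed to $V$. The second inequality in (3.6) holds by definition, and the third by the accuracy of $y_i$. ∎

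## 4. From a preconditioner to an accurate solution

Define

$$
R(p)=(\Lambda(p)+\theta)I-E(p)\succeq\theta I .
$$

A small second difference of the scalar function $\Lambda$ controls this whole matrix.

**Lemma 4.1.** *If $\Delta\Lambda(p;u)\le c\theta$ and $|t|\le1/2$, then $R(p+tu)\approx_{2+2c}R(p)$.*

*Proof.* Put $A(t)=\frac{1+t}2R(p+u)+\frac{1-t}2R(p-u)$. Then $\frac12A(0)\preceq A(t)\preceq\frac32A(0)$ for $|t|\le1/2$.

Since $E$ is affine, $A(t)=R(p+tu)+e(t)I$, where $e(t)$ is the height of the chord above the convex function $t\mapsto\Lambda(p+tu)$. On $[-1,1]$ the function $e$ is nonnegative and concave, and $e(0)\le c\theta/2$. Hence $e(t)\le2e(0)\le c\theta$. Using $R\succeq\theta I$, we obtain

$$
R(p+tu)\preceq\tfrac32A(0)\preceq\tfrac32(1+c/2)R(p),\qquad R(p)\preceq2A(t)\preceq2(1+c)R(p+tu).\qquad ∎
$$

For $t\in\mathbb R^3$ let $P(t)=t_1I-D-t_2B+t_3W$. This family contains $P^*:=\Lambda(p^*)I-E(p^*)$. The following procedure runs a preconditioned iteration for all $t$ at once, so it does not need to know $p^*$.

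**Refinement algorithm** (input $\hat p=(\hat\eta,\hat\zeta)\in\mathcal C$ with $\hat\zeta\in[a/2,3a]$).

1. By Lemma 2.1, compute $\tilde\Lambda\in[\Lambda(\hat p)-\theta/2,\Lambda(\hat p)]$. Put $Q=(\tilde\Lambda+\theta)I-E(\hat p)$.
2. Let $\pi$ be a polynomial of degree $O(\sqrt{a\kappa/\theta})$ with $|1-s\pi(s)|\le1/2$ on $[\theta/2,47a\kappa]$, as given by the Chebyshev iteration. Put $Z=\pi(Q)$. This matrix is applied to vectors and is never formed.
3. Draw a standard Gaussian $n\times k$ matrix $\Omega$. With $m=\lceil C\log(n\kappa/(\theta\epsilon\delta))\rceil$ for a sufficiently large absolute constant $C$, compute a spanning set of
$$\mathcal K=\operatorname{span}\{\text{columns of }(ZP(t))^j\Omega:\ t\in\mathbb R^3,\ 0\le j\le m\}.$$
4. Apply Lemma 2.2 to $\mathcal K$.

**Theorem 4.1.** *Let $\epsilon\le\gamma$. The refinement algorithm uses $\tilde O(k\sqrt{a\kappa/\theta})$ products and time $\tilde O(kN\sqrt{a\kappa/\theta}+nk^2+k^{O(1)})$. Suppose that step 1 succeeds, that $R(\hat p)\approx_{1104}R(p^*)$, and that $\gamma_k(x^*)\ge\theta$. Then it returns an $\epsilon$-solution with probability at least $1-\delta/2$.*

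*Proof.* Expand $(ZP(t))^j\Omega=\sum_{|\alpha|\le j}t^\alpha X_{j,\alpha}$, where $\alpha$ is a multi-index. The columns of the $X_{j,\alpha}$ span $\mathcal K$. They satisfy $X_{0,0}=\Omega$ and

$$
X_{j+1,\alpha}=Z\,(X_{j,\alpha-e_1}-DX_{j,\alpha}-BX_{j,\alpha-e_2}+WX_{j,\alpha-e_3}),
$$

with undefined terms equal to zero. There are $k\binom{m+4}4$ columns in all. This and Lemma 2.2 give the cost.

We have $\frac12R(\hat p)\preceq Q\preceq R(\hat p)$, and by (3.2) the spectrum of $Q$ lies in $[\theta/2,47a\kappa]$. Therefore $Z\succ0$, its condition number is $O(\kappa/\theta)$, and $Z^{-1}\approx_3R(\hat p)$. With $K=3312$ it follows that

$$
Z^{-1}\approx_K R(p^*)=P^*+\theta I .
$$

Set $M=K^{-1}Z^{1/2}P^*Z^{1/2}$. Then $0\preceq M\preceq I$. By the gap assumption, there is a subspace of codimension $k$ on which

$$
x^TP^*x\ge\tfrac12x^T(P^*+\theta I)x\ge\frac1{2K}x^TZ^{-1}x .
$$

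By the Courant–Fischer theorem, all but the $k$ smallest eigenvalues of $M$ are at least $1/(2K^2)$. Let $\mathcal U$ be spanned by eigenvectors for the $k$ smallest, and let the columns of $U$ be an orthonormal basis of $Z^{-1/2}\mathcal U$. Consider

$$F=I-K^{-1}ZP^*=Z^{1/2}(I-M)Z^{-1/2}.$$

Lemma 3.1(b) gives $Fx^*=x^*$. If $U^Ty=0$, then $Z^{-1/2}y\perp\mathcal U$, and so

$$
\|F^my\|\le O\big(\sqrt{\kappa/\theta}\big)\Big(1-\frac1{2K^2}\Big)^m\|y\|. \tag{4.1}
$$

The matrix $U^T\Omega$ is standard Gaussian of order $k$. Put $c=(U^T\Omega)^{-1}U^Tx^*$ and $y=\Omega c-x^*$, so that $U^Ty=0$. The norm of each row of $(U^T\Omega)^{-1}$ is distributed as the reciprocal of the absolute value of a standard normal variable. All these norms are thus at most $4k/\delta$ with probability at least $1-\delta/4$. By Markov's inequality, $\|\Omega\|_F^2\le4nk/\delta$ with probability at least $1-\delta/4$. On these two events, $\|y\|\le1+8k^2\sqrt n\,\delta^{-3/2}$.

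The vector $\bar x=F^m\Omega c=x^*+F^my$ belongs to $\mathcal K$. By (4.1) and the choice of $m$, we have $\|\bar x-x^*\|\le\epsilon/(24\kappa)$. Under Assumption 2.1, the gradient of $x\mapsto f(x/\|x\|)$ has norm at most $6\kappa/\|x\|$. Hence $v_{\mathcal K}\ge v-\epsilon/2$, and step 4 returns an $\epsilon$-solution. ∎

## 5. A new algorithm based on preconditioner search

### 5.1. Finding a preconditioner

Call a cell $T$ of type $(a,h)$ *flat* if

$$
h^2\le\theta\qquad\text{and}\qquad\Delta\psi_g(z_T;2|T|)\le5\theta\quad\text{for all }g\in G .
$$

We show that if a flat cell contains $\zeta^*$, a good preconditioner can be found on the line $\zeta=z_T$.

**Lemma 5.1.** *Let $T$ be flat and $\zeta^*\in T$. There is a point $q=(\eta_q,z_T)\in\mathcal C$ with $\Phi(q)\le v+23\theta$ and $R(q)\approx_{184}R(p^*)$.*

*Proof.* Put $y=|T|/\zeta^*\le h\le1/20$, $\zeta_\pm=\zeta^*\pm|T|$, and $\varphi_\pm=\Phi(\cdot,\zeta_\pm)$. By (3.4), (3.5), and flatness, every $g\in G$ satisfies

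$$
\Delta\psi_g(\zeta^*;|T|)\le\Delta\chi_g(\zeta^*;|T|)\le\Delta\chi_g(z_T;2|T|)\le5\theta+12h^2\le17\theta. \tag{5.1}
$$

By Lemma 3.1(a), the minimum of $\varphi_\pm$ lies in $[v-3\theta,v]$. Since $44\theta<1/8$, Lemma 3.1(c) shows that the sublevel set

$$[l_\pm,r_\pm]:=\{\eta\in J(\zeta_\pm):\varphi_\pm(\eta)\le v+44\theta\}$$

lies in the interior of $J(\zeta_\pm)$. In particular, $\varphi_\pm=v+44\theta$ at its endpoints. We claim that

$$
l_++l_-\le2\eta^*\le r_++r_- . \tag{5.2}
$$

Suppose that $r_++r_-<2\eta^*$. Let $s_\pm$ be a subgradient of $\varphi_\pm$ at $r_\pm$. By (3.2), $4\theta\le s_\pm\le64\kappa$. Choose $g\in G$ with
$$\tfrac12\min\{s_+,s_-\}<g\le\min\{s_+,s_-\},$$
and put $t_\pm=g/s_\pm\in(0,1]$. One of $t_+,t_-$ exceeds $1/2$.

Combine the inequalities $\varphi_\pm(\eta)\ge v+44\theta+s_\pm(\eta-r_\pm)$ and $\varphi_\pm(\eta)\ge v-3\theta$ with weights $t_\pm$ and $1-t_\pm$. This gives

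$$
\psi_g(\zeta_\pm)\ge v-3\theta+47t_\pm\theta-gr_\pm .
$$

Also $\psi_g(\zeta^*)\le v-g\eta^*$, by Lemma 3.1(b). Consequently

$$
\Delta\psi_g(\zeta^*;|T|)\ge-6\theta+47(t_++t_-)\theta+g(2\eta^*-r_+-r_-)>17\theta,
$$

contrary to (5.1). If $l_++l_->2\eta^*$, the same argument applies with subgradients at $l_\pm$ and a negative $g$. This proves (5.2).

By (5.2) there are $\eta_\pm\in[l_\pm,r_\pm]$ with $\eta_++\eta_-=2\eta^*$. Put $u=(\eta_+-\eta^*,|T|)$. Then $p^*\pm u\in\mathcal C$ and $\Phi(p^*\pm u)\le v+44\theta$. The convexity of $\zeta/\eta-2\log\zeta$ and (3.5) give

$$
\Delta\Lambda(p^*;u)\le\Delta\Phi(p^*;u)+3y^2\le91\theta .
$$

Let $t=(z_T-\zeta^*)/|T|\in[-1/2,1/2]$ and $q=p^*+tu$. Lemma 4.1 gives $R(q)\approx_{184}R(p^*)$.

Finally, let $s$ be the sign of $t$. By the convexity of $\Phi-2\log\zeta$,

$$
\Phi(q)\le v+44|t|\theta+2\big[\log(1+ty)-|t|\log(1+sy)\big].
$$

The bracket is at most $|t|y^2$, because $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$. Hence $\Phi(q)\le v+23\theta$. ∎

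The point $q$ is unknown, but a short list contains a substitute for it. Let $\hat\eta_g$ be the output of the bisection algorithm at $z_T$. Define the *candidates* of $T$ by

$$
\mathcal P(T)=\Big\{\Big(\hat\eta_g+\frac{j\theta}{4g},\ z_T\Big):\ g\in G\setminus\{0\},\ j\in\mathbb Z,\ |j|\le100\Big\}\cap\mathcal C .
$$

There are $O(\log(\kappa/\theta))$ of them.

**Theorem 5.1.** *Let $T$ be flat, let $\zeta^*\in T$, and suppose that (3.6) holds at $z_T$ for all $g\in G$. Then some $\hat p\in\mathcal P(T)$ satisfies $R(\hat p)\approx_{1104}R(p^*)$.*

*Proof.* Take $q$ from Lemma 5.1 and put $\varphi=\Phi(\cdot,z_T)$. By Lemma 3.1(a), $\min\varphi\ge v-\theta$, so $\varphi(\eta_q)\le\min\varphi+24\theta$. By Lemma 3.1(c), the interval $\{\varphi\le\varphi(\eta_q)+\theta\}$ lies in the interior of $J(z_T)$.

Let $r$ be the distance from $\eta_q$ to the nearer endpoint of this interval. Assume that this endpoint is $\eta_q+r$; the other case is symmetric and uses a negative tilt. Then $\varphi(\eta_q+r)=\varphi(\eta_q)+\theta$, and (3.2) gives $\theta/(64\kappa)\le r<11/2$. We can therefore choose $g\in G$ with $\theta/(4r)<g\le\theta/(2r)$. By (3.6),

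$$
\varphi(\hat\eta_g)-\varphi(\eta_q)\le g(\hat\eta_g-\eta_q)+\theta. \tag{5.3}
$$

There are three cases.

- If $\hat\eta_g\le\eta_q$, the left side of (5.3) is at least $-24\theta$. Thus $\eta_q-\hat\eta_g\le25\theta/g$.
- If $\hat\eta_g\ge\eta_q+r$, convexity makes the left side at least $(\theta/r)(\hat\eta_g-\eta_q)\ge2g(\hat\eta_g-\eta_q)$. Thus $\hat\eta_g-\eta_q\le\theta/g$.
- Otherwise $|\hat\eta_g-\eta_q|\le r\le\theta/g$.

The points $\hat\eta_g+j\theta/(4g)$, $|j|\le100$, extend to distance $25\theta/g$ from $\hat\eta_g$ and have spacing less than $r$. One of them is within $r/2$ of $\eta_q$. It gives a candidate $\hat p$.

Since $z_T/\eta$ is convex in $\eta$, we have $\Delta\Lambda(q;(r,0))\le\Delta\varphi(\eta_q;r)\le2\theta$. Lemma 4.1 gives $R(\hat p)\approx_6R(q)$, and $6\cdot184=1104$. ∎

### 5.2. The branch-and-bound algorithm

**Main algorithm.**

1. Input $0<\epsilon\le\gamma\le1$, $1\le k<n$, and $\delta\in(0,1)$. Set $\theta=\gamma/400$, $h=1/4$, and $LB=-\infty$. The list consists of all cells of type $(a,1/4)$, $a\in\mathcal A$.
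2. For every listed cell $T$ and every $g\in G$, run the bisection algorithm at $z_T$ and $z_T\pm2|T|$. Whenever $\tilde\psi_0(z_T)>LB$, set $LB=\tilde\psi_0(z_T)$ and store the corresponding subspace as $V^*$.
3. Delete every cell with $\tilde\psi_0(z_T)<LB-h^2-\theta$.
4. Declare a remaining cell a *leaf* if $h^2\le\theta$ and $\Delta\tilde\psi_g(z_T;2|T|)\le3\theta$ for all $g\in G$. Run the refinement algorithm on every candidate of every leaf.
5. Bisect the other remaining cells. Their halves form the new list. If it is nonempty, halve $h$ and go to step 2.
6. Apply Lemma 2.2 to $V^*$. Return the best vector found here or in step 4.

Lemma 5.2 below bounds the total number of cells when all Lanczos calls succeed. As a safeguard, the algorithm stops with an arbitrary unit vector if this bound is exceeded. The total number of Lanczos calls is then always $\tilde O(\theta^{-1/2})$. We choose $\delta'$ in Lemma 2.1 so that all calls succeed with probability at least $1-\gamma\delta/2$, which costs only a logarithmic factor.

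### 5.3. Complexity analysis

Let $\mathcal N_{a,h}$ be the set of cells of type $(a,h)$ for which $h^2>\theta$, or $\Delta\psi_g(z_T;2|T|)>\theta$ for some $g\in G$. This set does not depend on the random choices of the algorithm.

**Lemma 5.2.** *We have*

$$
|\mathcal N_{a,h}|=O\Big(\frac{|G|\,h}{h^2+\theta}\Big). \tag{5.4}
$$

*If all Lanczos calls succeed, the following also hold.*

(a) *Every leaf is flat, and every bisected cell of type $(a,h)$ belongs to $\mathcal N_{a,h}$.*

(b) *There are $O(\log(1/\theta))$ rounds, and $\tilde O(\theta^{-1/2})$ cells in all.*

(c) *Some leaf contains $\zeta^*$, and at termination $LB\ge v-2\theta$.*

(d) *Every bisected cell satisfies $\psi(z_T)\ge v-3(h^2+\theta)$.*

*Proof.* If $h^2>\theta$, then (5.4) holds because there are $1/h$ cells. If $h^2\le\theta$, it follows from (3.3), since $\Delta\psi_g\le\Delta\chi_g$ and $\Delta\chi_g\ge0$. The same argument shows that $\mathcal N_{a,h}$ is empty once $h$ is below a small multiple of $\theta$.

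By (3.6), computed and exact second differences differ by at most $2\theta$. This gives (a). Since $h/(h^2+\theta)\le\theta^{-1/2}$, part (b) follows.

We always have $LB\le v$. A listed cell containing $\zeta^*$ has $|z_T/\zeta^*-1|\le h/2$. By Lemma 3.1(a) and (3.6), it satisfies $\tilde\psi_0(z_T)\ge v-h^2-\theta$, so it is not deleted. Hence there is a nested chain of cells containing $\zeta^*$ that ends in a leaf. From the round of that leaf onward, $LB\ge v-2\theta$. This proves (c).

The same chain shows that $LB\ge v-h^2-2\theta$ at step 3 of every round. A cell surviving that step therefore has $\psi(z_T)\ge v-2h^2-3\theta$, which gives (d). ∎

We next count cells after a random shift. Suppose that $\sigma\in(0,1]$ and

$$
(B,W+\tau I,D)\text{ satisfies Assumption 2.1, with the same }\kappa,\text{ for all }\tau\in[0,\sigma]. \tag{5.5}
$$

The normalization (2.1) always ensures this. A superscript $\tau$ refers to the shifted problem $(\mathrm P^\tau)$. Since $J(\zeta)$ does not involve the data,

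$$
\psi_g^\tau(\zeta)=\psi_g(\zeta)-\tau\zeta. \tag{5.6}
$$

Thus the second differences, and the sets $\mathcal N_{a,h}$, are the same for all $\tau$.

**Lemma 5.3.** *Assume (5.5), and let $\tau$ be uniform in $[0,\sigma]$. The expected number of cells $T\in\mathcal N_{a,h}$ with $\psi^\tau(z_T)\ge v^\tau-3(h^2+\theta)$ is $O(|G|/\sqrt{a\sigma})$.*

*Proof.* Put $e=3(h^2+\theta)$. Let $Y$ be the set of midpoints of cells in $\mathcal N_{a,h}$, and call $z\in Y$ *active* if $\psi^\tau(z)\ge v^\tau-e$. Fix an integer $j\ge1$ and put $r=jah$. Every active point, apart from the $j$ largest, has an active point at distance at least $r$ to its right.

Fix $z\in Y$ with $Y\cap[z+r,\infty)\ne\emptyset$, and define

$$
\phi_z(\tau)=\psi^\tau(z)-\max_{z'\in Y,\ z'\ge z+r}\psi^\tau(z').
$$

By (5.6), $\phi_z$ is a minimum of affine functions whose slopes are at least $r$. If $z$ and some $z'\ge z+r$ are both active, then $|\phi_z(\tau)|\le e$, because $\psi^\tau\le v^\tau$ everywhere. This event has probability at most $2e/(r\sigma)$.

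By (5.4), $e|Y|=O(|G|h)$. The expected number of active points is therefore at most

$$
j+\frac{2e|Y|}{jah\sigma}=j+O\Big(\frac{|G|}{ja\sigma}\Big).
$$

Take $j=\lceil(a\sigma)^{-1/2}\rceil$ and use $a\sigma\le2$. ∎

**Theorem 5.2.** *Let Assumption 2.1 hold. Let $0<\epsilon\le\gamma\le1$, $1\le k<n$, and $\delta\in(0,1)$, and put*
$$C_k=\frac{kN}{\sqrt\gamma}+nk^2+k^{O(1)}.$$

(i) *With probability at least $1-\delta$, the main algorithm returns a $\gamma$-solution of* (P). *If $\gamma_k\ge\gamma$, then with probability at least $1-\delta$ it returns an $\epsilon$-solution.*

(ii) *It always uses $\tilde O(k\sqrt\kappa/\gamma)$ products and time $\tilde O\big(\sqrt{\kappa/\gamma}\;C_k\big)$.*

(iii) *Assume (5.5), and run the algorithm on $(\mathrm P^\tau)$ with $\tau$ uniform in $[0,\sigma]$. Part* (i) *holds for $(\mathrm P^\tau)$ for each $\tau$. The expected number of products and the expected time are, respectively,*

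$$
\tilde O\bigg(\frac{k\sqrt\kappa}{\sqrt{\gamma(\gamma+\sigma)}}\bigg)\qquad\text{and}\qquad\tilde O\bigg(\sqrt{\frac{\kappa}{\gamma+\sigma}}\;C_k\bigg).
$$

*Proof.* (i) Suppose that all Lanczos calls succeed. Lemmas 3.3 and 5.2(c) give $v_{V^*}\ge v-2\theta$. So step 6 finds a vector of value at least $v-2\theta-\epsilon/2\ge v-\gamma$.

If $\gamma_k\ge\gamma$, choose $x^*$ with $\gamma_k(x^*)\ge\gamma$. By Lemma 5.2, a flat leaf contains $\zeta^*$. By Theorem 5.1, one of its candidates satisfies $R(\hat p)\approx_{1104}R(p^*)$. The search never uses the results of the refinements, so the Gaussian matrix drawn for this candidate is independent of the Lanczos calls. By Theorem 4.1, this refinement returns an $\epsilon$-solution with conditional probability at least $1-\delta/2$.

(ii) By Lemma 3.3 and Theorem 4.1, a cell of type $(a,h)$, together with all its candidates, costs $\tilde O(k\sqrt{a\kappa/\gamma})$ products. Since $a\kappa>1/2$, it takes time $\tilde O(\sqrt{a\kappa}\,C_k)$. There are $\tilde O(\gamma^{-1/2})$ cells, and $a\le2$. Step 6 takes time $\tilde O(N)$.

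(iii) For each $\tau$, some Lanczos call fails with probability at most $\gamma$. By (ii), such runs contribute $\tilde O(k\sqrt\kappa)$ products and time $\tilde O(\sqrt\kappa\,C_k)$ to the expectations. Both amounts are within the claimed bounds.

Now consider the runs without a failure. Every cell other than the initial ones is a half of a bisected cell. By Lemmas 5.2 and 5.3, these runs contribute

$$
\tilde O\Big(\min\Big\{\frac1{\sqrt\gamma},\frac1{\sqrt{a\sigma}}\Big\}\Big)=\tilde O\Big(\frac1{\sqrt{a(\gamma+\sigma)}}\Big)
$$

to the expected number of cells in $[a,2a]$. Multiply by the cost of one cell. The factors $\sqrt a$ cancel, and there are $O(\log2\kappa)$ values of $a$. ∎

Taking $\gamma=\epsilon$ and $k=1$ gives the two gap-free rows of the table in section 1. In particular, an approximate solution can always be recovered in linear time, which answers the question in [18, Remark 5.1] for $\epsilon$-solutions. The gap also need not be known in advance.

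**Corollary 5.1.** *Let Assumption 2.1 hold, fix $k$, and let $\epsilon\in(0,1]$. Run the main algorithm for $\gamma=2^j\epsilon$, with $j=\lfloor\log_2(1/\epsilon)\rfloor,\dots,1,0$ in this order, and keep the best vector. Put $\Gamma=\max\{\epsilon,\min\{1,\gamma_k\}\}$.*

(a) *With probability at least $1-\delta$, the kept vector is an $\epsilon$-solution after time $\tilde O(N\sqrt\kappa/\Gamma)$.*

(b) *In the setting of Theorem 5.2(iii), take $\delta=1/20$ and define $\Gamma$ from $(\mathrm P^\tau)$. With probability at least $9/10$ over $\tau$ and the algorithm, the kept vector is an $\epsilon$-solution of $(\mathrm P^\tau)$ after time $\tilde O\big(N\sqrt{\kappa/(\Gamma(\Gamma+\sigma))}\big)$.*

*Proof.* The first run with $\gamma\le\Gamma$ has $\gamma>\Gamma/2$, and either $\gamma\le\gamma_k$ or $\gamma=\epsilon$. Theorem 5.2(i) applies to that run. Summing the costs up to it proves (a).

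For (b), let $L$ be the number of runs. By Markov's inequality and a union bound, with probability at least $19/20$ no run takes more than $20L$ times its expected time. Now sum the bounds of Theorem 5.2(iii) in the same way. ∎

*Remark 5.1.* Corollary 5.1 is a convergence rate, like the gap-dependent rate of the Lanczos method. Stopping early with a guarantee requires a known lower bound on $\gamma_k$. For fixed $\gamma$, the accuracy $\epsilon$ enters the number of products only through $\binom{m+4}4$, that is, through the fourth power of a logarithm.

## 6. A lower bound

For fixed $k$ and $\sigma>0$, Theorem 5.2(iii) uses $\tilde O(\sqrt{\kappa/\gamma})$ products. We show that this cannot be improved beyond logarithmic factors, by a reduction from the following result of Simchowitz, El Alaoui, and Recht.

**Theorem 6.1** ([13, Main Theorem, with $r=1$]). *There are constants $c_1,c_2>0$ with the following property. For $\beta\in(0,1/2]$ and all sufficiently large $n$, there is a distribution of symmetric $n\times n$ matrices $M$, with $\lambda_{\max}(M)=\|M\|$ and second singular value at most $(1-\beta/3)\|M\|$. Any randomized algorithm making at most $c_1\beta^{-1/2}\log n$ multiplications by $M$ finds $x\in S$ with*
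$$x^T(M^2)^{1/2}x\ge(1-\beta/12)\|M\|$$
*with probability at most $\exp(-n^{c_2})$.*

**Proposition 6.1.** *There are constants $c,\bar\gamma>0$ such that the following holds for $\kappa\ge4$, $0<\gamma\le\bar\gamma$, $\sigma\in(0,1]$, and all sufficiently large $n$. Consider the instances that satisfy (5.5) and have $\gamma_1\ge\gamma$ for every $\tau\in[0,\sigma]$. Suppose that an algorithm accesses the data only through products and, on each such instance, returns a $\gamma$-solution of $(\mathrm P^\tau)$ with probability at least $2/3$ for uniform $\tau$. Then on some such instance its expected number of products is at least $c\sqrt{\kappa/\gamma}\,\log n$.*

*Proof.* Put $\beta=720\gamma/\kappa$ and draw $M$ as in Theorem 6.1. Apply Lemma 2.1 to $M^2$. With $O(\sqrt\kappa\log n)$ multiplications and probability at least $0.99$, this gives a number $\nu$ with $\|M\|\le\nu\le(1+1/\kappa)\|M\|$. Define

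$$
W=I+\frac\kappa4\Big(I-\frac M\nu\Big),\qquad B=W+2I,\qquad D=0 .
$$

Then (5.5) holds, and each product costs at most one multiplication by $M$. The objective of $(\mathrm P^\tau)$ is

$$f^\tau(x)=1+\frac{2-\tau}{x^TWx+\tau}.$$

It is maximized by the top eigenvector of $M$, where the denominator is $w_0:=\lambda_{\min}(W)+\tau\le9/4$. Up to a multiple of $I$, the matrix (1.1) equals $-(2-\tau)W/w_0^2$. Since $\|M\|/\nu\ge4/5$,

$$
\gamma_1\ge\frac{16}{81}\cdot\frac\kappa4\cdot\frac45\cdot\frac\beta3\ge\gamma .
$$

Suppose that $x\in S$ has $x^TMx<(1-\beta/12)\|M\|$. Then its denominator exceeds $w_0+\kappa\beta/60=w_0+12\gamma$. For $\gamma\le1/16$, this implies

$$v^\tau-f^\tau(x)>\frac{12\gamma}{w_0(w_0+12\gamma)}>\gamma.$$

Since $(M^2)^{1/2}\succeq M$, every $\gamma$-solution therefore meets the target of Theorem 6.1.

Let $m_0$ bound the expected number of products on all the instances considered, and stop the algorithm after $10m_0$ products. The whole procedure then meets the target with probability greater than $1/2$. For large $n$, Theorem 6.1 gives

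$$
10m_0+O(\sqrt\kappa\log n)\ge c_1\sqrt{\frac\kappa{720\gamma}}\,\log n .
$$

The claim follows when $\bar\gamma$ is small enough. ∎
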